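# NEWTON'S METHOD AND OPTIMAL DETERMINISTIC ITERATIONS UNDER MYSOVSKIH'S CONDITIONS IN COMPLEX BANACH SPACES

Claude

*Autonomous unpublished manuscript*

1\. **Introduction.** Suppose that $T$ maps the sphere $S:\ \|y-y_0\|<r$ of a Banach space $Y$ into a Banach space $Z$, and write $T'(y)h$ for its first variation $\delta T(y;h)$. Newton's method

$$y_{k+1}=y_k-T'(y_k)^{-1}T(y_k),\qquad k=0,1,2,\cdots, \tag{1.1}$$

seeks a solution of

$$T(y)=0. \tag{1.2}$$

Although (1.1) contains only the first variation, the theorems of Kantorovič [**6**] and Mysovskih [**8**] require a bound $\|T''\|\le K$. Stein [**14**] proposed to dispense with this bound in complex spaces by means of Cauchy's estimates. His hypotheses, however, cannot be met when $Y\ne0$: in his notation, his (2.2) gives $BM\ge r$, whereas his (2.4) requires $BM<r/8$. The question remains how far complex scalars free us from the second variation.

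If $T'$ is assumed invertible only at $y_0$, they do not improve Kantorovič's condition at all, as a real quadratic without real roots shows. We therefore assume, with Mysovskih, that $\|T'(y)^{-1}\|\le B$ throughout $S$. Put

$$\theta=B\|T(y_0)\|/r,\qquad \kappa=BKr.$$

A solution exists as soon as $\theta<1$, so $\kappa$ affects only the difficulty of finding it. Mysovskih proved that (1.1) converges if $\kappa\theta<2$ and $S$ is large enough to contain the iterates. For large $\kappa\theta$, the bound for damped Newton methods is of the order of $\kappa\theta$ steps before quadratic convergence begins (Polyak and Tremba [**11**]). Other theories replace $K$ by a modulus of continuity of $T'$ (for example [**12**]) or by bounds on all the higher variations (Smale [**13**]). The standard estimates for continuation methods likewise grow as a power of a condition number [**2**, §2.1].

We prove three theorems for complex spaces under Mysovskih's hypothesis.

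In §2 we show that Newton's method converges if $\theta\le1/6$ and $\kappa\theta^3\le1$. The exponent 3 is best possible, already in two dimensions. In real spaces Mysovskih's exponent 1 cannot be raised. Indeed, an odd function with $T'\ge1$, bounded $T''$ and $T(1)=2T'(1)$ has the Newton cycle $1,-1$, however large $r$ may be.

In §3 we give an iteration which uses only first variations and reaches any prescribed accuracy for every $\theta<1$. Its cost does not depend on $\kappa$, and neither $T$ nor $T''$ need be bounded.

In §4 we determine the number of exact evaluations of $T$ and $T'$ which the best deterministic method needs to locate a solution within $\varepsilon r$. In every infinite-dimensional complex space, for $1/2\le\theta<1$ and large $\kappa$ and $1/\varepsilon$, this number is, up to constant factors,

$$L\min(L,\Lambda)+\log\log\frac1\varepsilon,\qquad\text{where}\quad L=\log\min\Big(\kappa,\frac1\varepsilon\Big),\quad \Lambda=\log\frac1{1-\theta}. \tag{1.3}$$

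Evaluating any fixed number of higher variations as well changes only the constants. In infinite-dimensional real spaces the number is at least a positive power of $\min(\kappa,1/\varepsilon)$. Thus complex scalars reduce the price of a large second variation from a power to a logarithm, and no deterministic method removes the logarithm. Randomized methods and rounding errors are not treated.

Several of our tools are old. The differential equation of §3 is Davidenko's [**3**], and extrapolation from a few short Euler steps is the projective method of Gear and Kevrekidis [**4**]. The analyticity of solution paths is also exploited by path trackers such as [**15**]. Choosing new directions which the earlier evaluations cannot detect is a device of Nemirovsky and Yudin [**9**], applied to second order methods of convex minimization in [**1**]. The product in Lemma 4.2 is of the kind used by Newman [**10**]. The three theorems appear to be new.

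2\. **Convergence theorem.** *Let $Y$ and $Z$ be complex Banach spaces, let $0<\theta<1$ and $0<\kappa\le\infty$, and let $T:S\to Z$ satisfy these conditions:*

(i) *$T$ is analytic, that is, Fréchet differentiable, on $S$;*

(ii) *for each $y$ in $S$, $T'(y)$ maps $Y$ one to one onto $Z$, and $\|T'(y)^{-1}\|\le B$;*

(iii) *$B\|T(y_0)\|\le\theta r$;*

(iv) *$Br\|T''(y)\|\le\kappa$ on $S$ (no restriction if $\kappa=\infty$).*

*Then the following hold.*

(a) *If $\theta\le1/6$ and $\kappa\theta^3\le1$, the sequence* (1.1) *remains in $S$ and converges quadratically to a solution of* (1.2).

(b) *There is an absolute constant $C$ such that, whenever $C\le\kappa\theta^3<\infty$, some polynomial automorphism of $\mathbb C^2$ satisfies* (i)–(iv) *on a suitable sphere and has $\|y_k\|\to\infty$.*

(c) *If $Y=Z=\mathbb C$, the conclusion of* (a) *holds for $\theta\le1/6$ whatever the value of $\kappa$.*

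On replacing $T(y)$ by $(B/r)T(y_0+ry)$ we may suppose that $y_0=0$ and $r=B=1$. We do so throughout the paper, except in the example for (b), and we write $A(y)=T'(y)^{-1}$. The operator $A$ is analytic and bounded by 1, so Cauchy's estimate gives

$$\|A'(y)\|\le\frac1{1-\|y\|}. \tag{2.1}$$

The proof of (a) rests on two lemmas. The first is the analytic case of a known inversion theorem (compare John [**5**]).

LEMMA 2.1. *There is an analytic map $g$ of the sphere $\|w-T(0)\|<1$ into $S$ with $g(T(0))=0$, $T(g(w))=w$ and $g'(w)=A(g(w))$. In particular $\|g(w)-g(w')\|\le\|w-w'\|$, and $\bar y=g(0)$ solves* (1.2).

For $\|z\|<1$ put $G_0=0$ and

$$G_{n+1}(z)=\int_0^1A(G_n(\tau z))z\,d\tau .$$

These maps are analytic, and $\|G_n(z)\|\le\|z\|$. For $\|z\|\le\rho<1$, induction and (2.1) give

$$\|G_{n+1}(z)-G_n(z)\|\le\frac{\|z\|^{n+1}}{(1-\rho)^n(n+1)!}.$$

Hence $G_n$ has an analytic limit $G$, and $(d/dt)G(tz)=A(G(tz))z$. It follows that $T(G(z))=T(0)+z$. Take $g(w)=G(w-T(0))$ and differentiate the identity $T(g(w))=w$.

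The residuals $T(y_k)$ may be very large under the hypotheses of (a). We shall therefore estimate the residuals of certain nearby points instead.

LEMMA 2.2. *Let $\|y\|\le1/2$ and $\|w-T(0)\|\le1/2$. Put $d=\|y-g(w)\|$ and*

$$y^+=y-A(y)T(y),\qquad w^+=w-T(y)-T'(y)(g(w)-y).$$

*Then $\|w^+\|\le\kappa d^2/2$. If also $\|w^+-T(0)\|\le1/2$, then*

$$\|y^+-g(w^+)\|\le\sigma(\sigma+2d),\qquad \sigma=\|w^+-w\|. \tag{2.2}$$

The first assertion is Taylor's formula, since $w=T(g(w))$. For the second, put $x_\tau=g(w+\tau(w^+-w))$. The definitions and Lemma 2.1 give

$$y^+-g(w)=A(y)(w^+-w),\qquad g(w^+)-g(w)=\int_0^1A(x_\tau)(w^+-w)\,d\tau .$$

Here $\|x_\tau\|\le1/2$ and $\|x_\tau-y\|\le d+\tau\sigma$. By (2.1), $\|A(x_\tau)-A(y)\|\le2(d+\tau\sigma)$, and subtraction yields (2.2).

To prove (a), start from $y_0=0$, $w_0=T(0)$, and pass from $(y_k,w_k)$ to $(y_{k+1},w_{k+1})$ as in Lemma 2.2. Write

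$$\|w_k\|=\theta a_k,\qquad \|y_k-g(w_k)\|=\theta^2b_k .$$

Suppose that $a_k,b_k\le1$. Then $\|w_k-T(0)\|\le2\theta$ and $\|y_k\|\le2\theta+\theta^2<1/2$. Also $a_{k+1}\le\kappa\theta^3b_k^2/2\le1/2$, so the whole lemma applies. It gives

$$a_{k+1}\le\frac{b_k^2}2,\qquad b_{k+1}\le(a_k+a_{k+1})\Big(a_k+a_{k+1}+\frac{b_k}3\Big). \tag{2.3}$$

From $a_0\le1$, $b_0=0$ we obtain $a_1=0$, $b_1\le1$, $a_2\le1/2$, $b_2\le5/12$. Now let $a_k\le x$ and $b_k\le2x^2$ with $0<x\le1/2$, as is the case for $k=2$, $x=1/2$. Two applications of (2.3) show that

$$a_{k+1}\le\frac x4,\qquad b_{k+1}\le\frac54\Big(\frac54+\frac13\Big)x^2<2x^2,$$

$$a_{k+2}\le\frac x4,\qquad b_{k+2}\le\frac12\Big(\frac12+\frac13\Big)x^2<2\Big(\frac x2\Big)^2 .$$

Thus $x$ may be halved every two steps. The sequence is well defined, $a_k$ and $b_k$ tend to zero, and $y_k\to g(0)=\bar y$. Taylor's formula then gives

$$\|y_{k+1}-\bar y\|=\big\|A(y_k)\big[T(\bar y)-T(y_k)-T'(y_k)(\bar y-y_k)\big]\big\|\le\frac\kappa2\|y_k-\bar y\|^2 . \tag{2.4}$$

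For (b), let $\lambda\ge1$, $0<a\le1$, and

$$T(\xi,\eta)=(\xi-\lambda\nu^2,\ \lambda\nu),\qquad \nu=\eta-\xi^2 .$$

Take $y_0=(a,a^2)$ and $r=1$, with Euclidean norms, so that $\|T(y_0)\|=a$. The inverse map is $\xi=w_1+w_2^2/\lambda$, $\eta=w_2/\lambda+\xi^2$. Its differential is

$$d\xi=dw_1+2\nu\,dw_2,\qquad d\eta=\lambda^{-1}dw_2+2\xi\,d\xi .$$

Hence $\|T'^{-1}\|\le B_0$ and $\|T''\|\le K_0\lambda$ on $S$, with absolute constants $B_0,K_0\ge1$. Conditions (i)–(iv) hold for $a=\theta/B_0$ and $\lambda=\kappa/(B_0K_0)$. If $\kappa\theta^3\ge4B_0^4K_0$, then $\lambda a^3\ge4$, and in particular $\lambda\ge1$.

Newton's method for this map reads

$$\xi_{k+1}=-\lambda\nu_k^2,\qquad \nu_{k+1}=-(\xi_{k+1}-\xi_k)^2 .$$

Put $D_k=|\xi_k-\xi_{k-1}|$. Then $\xi_1=0$, $D_1=a$, and $|\xi_{k+1}|=\lambda D_k^4$ for $k\ge1$. If $D_k\ge a$ and $|\xi_k|\le2D_k$, then $|\xi_{k+1}|\ge4D_k\ge2|\xi_k|$, whence $D_{k+1}\ge|\xi_{k+1}|/2\ge2D_k$. By induction $|\xi_k|\to\infty$.

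For (c), write $A=e^{-\psi}$ with $\psi$ analytic and $\operatorname{Re}\psi\ge0$. Let $|y|\le1/2$, $w=T(y)$, $|w|\le1/6$. Put $\ell=\operatorname{Re}\psi(y)$ and $h=-A(y)w$, so that $|h|=e^{-\ell}|w|$. Carathéodory's inequality for functions of positive real part gives, for $0\le\tau\le1$,

$$|\psi(y+\tau h)-\psi(y)|\le\frac{2\ell\tau|h|}{1/2-|h|}\le6\ell e^{-\ell}\tau|w|\le\frac6e\tau|w|\le\frac1e .$$

Since $|e^x-1|\le\frac54|x|$ for $|x|\le1/e$, we conclude that

$$|T(y+h)|=\Big|w\int_0^1\big(1-e^{\psi(y+\tau h)-\psi(y)}\big)d\tau\Big|\le\frac32|w|^2\le\frac{|w|}4 .$$

The steps therefore have total length at most $4\theta/3<1/2$, and the sequence converges to a solution. The convergence is quadratic by (2.4), applied near the limit.

3\. **An iteration free of the second variation.** *Let $Y$ and $Z$ be complex, let $T$ satisfy* (i)–(iii) *with $\theta<1$, and let $0<\varepsilon\le1/2$. A point within $\varepsilon r$ of a solution of* (1.2) *can be computed from $T(y_0)$ and at most*

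$$C\Big(1+\min\Big(\Lambda,\log\frac1\varepsilon\Big)\Big)\log\frac1\varepsilon \tag{3.1}$$

*exact evaluations of $T'(y)^{-1}T(y_0)$ at points $y$ of $S$. Here $C$ is an absolute constant.*

The iteration takes $m$ very short steps and predicts from them the outcome of $2^m$ such steps. We write $\Delta u_k=u_{k+1}-u_k$.

LEMMA 3.1. *Let $f$ be analytic on $\|y-u_0\|<\rho$, with values in $Y$ and $\|f\|\le1$. Let $m\le n$, $0<nh\le\rho/8$, and $u_{k+1}=u_k+hf(u_k)$ for $k<n$. Then the element*

$$\hat u=\sum_{k=0}^m\binom nk\Delta^ku_0, \tag{3.2}$$

*which requires $m$ evaluations of $f$, satisfies $\|\hat u-u_n\|\le2^{-m}\rho$.*

We may take $u_0=0$ and $\rho=1$. Define $(D\phi)(y)=\phi(y+hf(y))-\phi(y)$. If $I$ is the identity map, then $\Delta^ku_0=(D^kI)(0)$ for $k\le n$.

If $\phi$ is analytic and bounded by $M$ on $\|y\|<a$, Cauchy's estimate shows that $D\phi$ is bounded by $Mh/\eta$ on $\|y\|<a-h-\eta$. For $1\le k\le n$ we use this $k$ times with $\eta=3/(4k)$, which is permissible because $k(h+\eta)\le7/8$. The result is

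$$\binom nk\|\Delta^ku_0\|\le\Big(\frac{en}k\Big)^k\Big(\frac{4hk}3\Big)^k\le\Big(\frac e6\Big)^k\le2^{-k}.$$

Since $u_n=\sum_{k=0}^n\binom nk\Delta^ku_0$, the lemma follows.

Now put

$$f(y)=-A(y)T(0)/\theta,\qquad x(t)=g\big((1-t/\theta)T(0)\big),\quad 0\le t\le\theta .$$

Then $\|f\|\le1$ on $S$, $x'=f(x)$, $x(0)=0$ and $x(\theta)=\bar y$. The theorem is the case $t^*=\theta$ of the next lemma.

LEMMA 3.2. *For $0\le t^*\le\theta$ and $0<\varepsilon\le1/2$, the point $x(t^*)$ can be found within $\varepsilon$ with the number* (3.1) *of evaluations of $f$.*

Replacing $t^*$ by $\min(t^*,1-\varepsilon/2)$ moves $x(t^*)$ by at most $\varepsilon/2$. Having done this, choose $0=t_0<\cdots<t_J=t^*$ with

$$t_{j+1}-t_j\le(1-t_j)/16,\qquad J\le1+16\min(\Lambda,\log(2/\varepsilon)).$$

Put $\rho_j=(1-t_j)/2$, $m=J+2+\lceil\log_2(1/\varepsilon)\rceil$, $n=2^m$, and $\xi_0=0$. Let $\xi_{j+1}$ be the element (3.2) formed with $u_0=\xi_j$ and $h=(t_{j+1}-t_j)/n$. The total cost is $Jm$ evaluations, which is within (3.1).

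Write $\|\xi_j-x(t_j)\|=\eta_j\rho_j$ and suppose that $\eta_j\le1/2$. The points $u_0,\cdots,u_n$ and the arc $x([t_j,t_{j+1}])$ then lie in $\|y\|<1-\rho_j$, where $\|f'\|\le1/\rho_j$. The errors $E_k=\|u_k-x(t_j+kh)\|$ accordingly satisfy

$$E_{k+1}\le(1+h/\rho_j)E_k+h^2/(2\rho_j).$$

As $nh\le\rho_j/8$, this gives $E_n\le e^{1/8}(\eta_j+2^{-m}/128)\rho_j$. Lemma 3.1 applies with $\rho=\rho_j$, and $\rho_{j+1}\ge15\rho_j/16$. Hence

$$\eta_{j+1}\le2\eta_j+2^{1-m}.$$

By induction $\eta_j\le(2^{j+1}-2)2^{-m}\le\varepsilon/2$ for all $j\le J$, so $\xi_J$ has the required accuracy.

4\. **Complexity theorem.** Fix an integer $p\ge1$. A *method with $N$ evaluations* names points $y^{(1)},\cdots,y^{(N)}$ of $S$ in succession and is told the values of $T,T',\cdots,T^{(p)}$ at each. It then names an answer $y^*$ in $Y$. Each choice may be any deterministic function of $\theta,\kappa,\varepsilon$ and of the information already received. Let $N_p$ be the least $N$ for which some method places $y^*$ within $\varepsilon$ of a solution in $S$ for every $T:S\to Y$ satisfying (i)–(iv) with $y_0=0$, $r=B=1$.

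*There are positive constants $c$ and $C$, depending only on $p$, with the following property. Let $Y$ be any infinite-dimensional complex Banach space, and let $1/2\le\theta<1$, $C\le\kappa\le\infty$, $0<\varepsilon\le1/C$. Then, with $L$ and $\Lambda$ as in* (1.3),

$$c\Big(L\min(L,\Lambda)+\log\log\frac1\varepsilon\Big)\le N_p\le C\Big(L\min(L,\Lambda)+\log\log\frac1\varepsilon\Big). \tag{4.1}$$

*The upper bound uses only $T$ and $T'$, and holds for all complex $Y$ and $Z$. If instead $Y$ is an infinite-dimensional real Banach space, and* (i) *is replaced by infinite differentiability, then*

$$N_p\ge c\,\min(\kappa,1/\varepsilon)^c . \tag{4.2}$$

We begin with the upper bound. If $1/\varepsilon\le\kappa$, it is contained in §3. Otherwise put $d_0=1/(4\kappa)$ and $d_{k+1}=2\kappa d_k^2$, so that $2\kappa d_k=2^{-2^k}$. By Lemma 3.2, $O(L\min(L,\Lambda))$ evaluations furnish a point $\xi_0$ satisfying the case $k=0$ of

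$$\|\xi_k-x(\theta-d_k)\|\le d_k. \tag{4.3}$$

This inequality implies $\|\xi_k\|\le\theta$ and $\|\xi_k-x(\theta-d_{k+1})\|\le2d_k$. Let $\xi_{k+1}$ result from $\xi_k$ by one Newton step for the equation $T(y)=(d_{k+1}/\theta)T(0)$, of which $x(\theta-d_{k+1})$ is a solution. The computation (2.4) gives (4.3) for $k+1$. Thus $\|\xi_k-\bar y\|\le2d_k$, and $\lceil\log_2\log_2(1/\varepsilon)\rceil$ further steps suffice.

For the lower bound we build $T$ while the method runs. After each evaluation we displace the solution in a new direction, without altering any answer already given and without violating (ii). Two auxiliary constructions make this possible.

From now on $c$ and $C$ denote positive constants, not always the same, which depend only on $p$. A map is called *flat* at a point if it vanishes there with its first $p$ derivatives. We put $\omega(s)=s(1-s)$, and let $\chi$ be the polynomial with $\chi(0)=0$ and $\chi(1)=1$ whose derivative is a constant multiple of $\omega^p$.

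LEMMA 4.1. *There are a positive integer $q$ and a polynomial map $H=(H_1,H_2)$ of $\mathbb C^2$ with real coefficients such that:*

(a) *for $\sigma=0,1$, the map $H(s,z)-(s-\sigma,z)$ is flat at $(\sigma,0)$;*

(b) *for all large $R$, on the set $|s|\le2R$, $|z|\le R^{-q}$ we have $|\det H'|\ge1/2$, and the only zeros of $H$ there are $(0,0)$ and $(1,0)$.*

Let $F_1=s-\chi(s)$ and $F_2=\omega^{p+1}$. We have $F_1'(0)=F_1'(1)=1$. Also $F_1'(1/2)<0$, because $\chi'(1/2)$ is the maximum of $\chi'$ on $[0,1]$ and so exceeds its mean value 1. Thus $F_1'$ is prime to $\omega^pF_2'$. Hence there are real polynomials $\alpha,\beta$, with $\alpha$ divisible by $\omega^p$, such that

$$F_1'\beta-F_2'\alpha=1 .$$

Reduction modulo $\omega^p$ shows that $\omega^p$ also divides $\beta-1$. The map $H=(F_1+z\alpha,\ F_2+z\beta)$ therefore satisfies (a), and

$$\det H'=1+z(\alpha'\beta-\alpha\beta').$$

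Take $q$ greater than the degrees of $\beta$ and of $\alpha'\beta-\alpha\beta'$. On the set in (b) the determinant is then $1+O(1/R)$. At a zero of $H$ in this set, $|\omega|^{p+1}=|z\beta|=O(1/R)$. For large $R$ such a zero lies in a neighborhood of $(0,0)$ or of $(1,0)$ on which $H$ is one to one. This proves (b).

LEMMA 4.2. *Let $1/2\le\theta<1$ and $N\ge1$. To every sequence $u_1,\cdots,u_N$ in the disk $|u|<1$ one can assign analytic functions $\phi_1,\cdots,\phi_N$ on the disk, $\phi_j$ being independent of $u_{j+1},\cdots,u_N$, so that:*

(a) *$\phi_j(0)=0$ and $\phi_j(\theta^2)=1$;*

(b) *for $i\le j$, either $\phi_j$ or $\phi_j-1$ is flat at $u_i$;*

(c) *for $i<j$, $\phi_j(u_i)\le\phi_{j-1}(u_i)$;*

(d) *$|\phi_j|$, $|\phi_j'|$ and $|\phi_j''|$ are at most $\Phi=\exp\big(C(\Lambda+N/\Lambda)\big)$.*

Put $\gamma=1-\theta^2$ and use the variable $\zeta=1+\gamma-u$. The disk is carried into the region $\operatorname{Re}\zeta>\gamma$, $|\zeta|<3$. Let $\zeta_i$ correspond to $u_i$, and adjoin the points $\zeta_{-1}=2\gamma$ and $\zeta_0=1+\gamma$, which correspond to $\theta^2$ and $0$. The interval $I=[\log2\gamma,\log(1+\gamma)]$ has length

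$$\ell\ge\max(\log(7/6),\ \Lambda-\log4)\ge c\Lambda .$$

Define

$$U_j(t)=\sum_{i=-1}^j\log\coth\frac{\big|t-\log|\zeta_i|\big|}2,\qquad V=\frac{5(N+2)}\ell .$$

Each term of $U_j$ is positive and has integral $\pi^2/2<5$ over the real line. The set of $t$ in $I$ with $U_j(t)\le V$ is therefore not empty. It is compact and decreases with $j$. Let $t_j$ be its largest element.

The circle $|\zeta|=e^{t_j}$ passes through none of $\zeta_{-1},\cdots,\zeta_j$. It has $\zeta_{-1}$ inside and $\zeta_0$ outside. The product

$$\Pi(\zeta)=\prod_{i=-1}^j\Big(\frac{\zeta-\zeta_i}{\zeta+\bar\zeta_i}\Big)^{p+1}$$

has modulus at most 1 in the right half plane. On the circle, the triangle inequality gives

$$|1/\Pi|\le e^{(p+1)U_j(t_j)}\le E,\qquad E=e^{(p+1)V}.$$

Write $1/\Pi=r_1+r_2$, where $r_1$ is the sum of the principal parts at the poles inside the circle, and set

$$\phi_j=\Pi r_1=1-\Pi r_2 .$$

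This function is analytic in the right half plane. It is flat at the points $\zeta_i$ outside the circle, and $\phi_j-1$ is flat at those inside. This proves (a) and (b), and (c) follows from $t_j\le t_{j-1}$.

On the circle, $r_1$ and $r_2$ are the parts of the Fourier series of $1/\Pi$ with negative and with nonnegative indices. By Parseval's formula, the quadratic mean of $r_1$ on each larger concentric circle is at most $E$, and so is that of $r_2$ on each smaller one. The integral of $|\phi_j|^2$ over the half disk $\operatorname{Re}\zeta>0$, $|\zeta|<4$ is consequently at most $16\pi(1+E)^2$. This half disk contains the disk of radius $\gamma$ about each point of our region. The mean value inequality and Cauchy's estimates now bound $\phi_j,\phi_j',\phi_j''$ by $C\gamma^{-3}E$. Since $\gamma\ge e^{-\Lambda}$ and $\Lambda\ge\log2$, we obtain (d).

LEMMA 4.3. *Let $R=C(N+1)\Phi/(1-\theta)$, with $C$ sufficiently large. For every method with $N$ evaluations there is an operator $T$ satisfying* (i)–(iii) *and $\|T''\|\le R^{C'}$ for which $y^*$ is at distance at least $1/R$ from every solution in $S$. Here $C'$ depends only on $p$.*

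By a *pair* we mean a unit vector together with a linear functional of norm 1 which takes the value 1 on it. Given finitely many vectors and finitely many bounded functionals, there is a pair whose vector is annihilated by the given functionals and whose functional annihilates the given vectors. To see this, recall the lemma of Krein, Krasnosel'skiĭ and Mil'man [**7**, Chap. IV, Lemma 2.3]: if $F$ and $W$ are finite-dimensional subspaces with $\dim W>\dim F$, then $W$ contains a unit vector at distance 1 from $F$. Take for $F$ the span of the given vectors, take $W$ in the common kernel of the given functionals, and apply the Hahn–Banach theorem. We shall choose each new pair biorthogonal to all the earlier ones.

Begin with two pairs $(e,u)$ and $(e',v)$. When the method names $y^{(j)}$, choose pairs $(e_j,a_j)$ and $(e_j',b_j)$ such that $a_j$ and $b_j$ vanish at $y^{(1)},\cdots,y^{(j)}$. Take $\phi_j$ from Lemma 4.2, with $u_i=u(y^{(i)})$. Omitting the argument $y$ of the functionals, put

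$$s_0=0,\qquad s_j=Ra_j+\phi_j(u),\qquad z_j=R^{-q}b_j,$$

$$\Gamma_j(y)=\big(R^{-1}H_1(s_j,z_j)-a_j\big)e_j+\big(R^qH_2(s_j,z_j)-b_j\big)e_j'+\big(1-\chi(s_{j-1})\big)\chi(s_j)\,e',$$

$$P_j(y)=(u-\theta^2)e+Q\Big(y-ue+\sum_{i=1}^j\Gamma_i(y)\Big).$$

Here $Q$ is a power of $R$, fixed in advance and specified below. Answer the $j$th evaluation with the values belonging to $(2-\theta)P_j$.

When the method names $y^*$, choose two more pairs whose functionals $a_{N+1},b_{N+1}$ vanish at all the $y^{(i)}$ and at $y^*$. Put $\phi_{N+1}=\phi_N$, $P=P_{N+1}$, and

$$T=(2-\theta)P .$$

We first check that all the answers were correct for $T$. It is enough that $\Gamma_j$ be flat at $y^{(i)}$ whenever $i<j$. At that point $a_j$, $b_j$ and $a_{j-1}$ vanish, and $\phi_j(u)-\sigma$ is flat, where $\sigma$ is 0 or 1. The first two terms of $\Gamma_j$ are flat by Lemma 4.1(a). If $\sigma=0$, the factor $\chi(s_j)$ of the third term is flat. If $\sigma=1$, then $s_{j-1}=1$ at $y^{(i)}$ by Lemma 4.2(c), and the factor $1-\chi(s_{j-1})$ is flat. So the method, applied to $T$, does produce $y^*$.

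Next we verify the hypotheses. Condition (i) is clear. Every $\Gamma_j$ vanishes at 0, so $\|T(0)\|=(2-\theta)\theta^2\le\theta$, which is (iii).

The space $Y$ is the direct sum of the span of the $2N+4$ chosen vectors and the common kernel of the chosen functionals. The operator $P$ multiplies the component in this kernel by $Q$. Its other coordinates are

$$\begin{gathered}u(P)=u-\theta^2,\qquad a_j(P)=QR^{-1}H_1(s_j,z_j),\qquad b_j(P)=QR^qH_2(s_j,z_j),\\ v(P)=Q\Big(v+\sum_{j=1}^{N+1}\big(1-\chi(s_{j-1})\big)\chi(s_j)\Big).\end{gathered} \tag{4.4}$$

On $S$ we have $|s_j|\le2R$ and $|z_j|\le R^{-q}$, so Lemma 4.1(b) applies. Let $\|k\|\le1$, and let $ds_j,dz_j$ denote the variations of $s_j,z_j$ in the direction $h$. The equation $P'(y)h=k$ has exactly one solution, which is found in the following order:

$$u(h)=u(k),\qquad (ds_j,dz_j)=Q^{-1}H'(s_j,z_j)^{-1}\big(Ra_j(k),\,R^{-q}b_j(k)\big),$$

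$$a_j(h)=\big(ds_j-\phi_j'(u)\,u(k)\big)/R,\qquad b_j(h)=R^q\,dz_j .$$

After this, $v(h)$ equals $v(k)/Q$ minus a linear combination of the $ds_j$ with coefficients at most $R^C$. Finally, the component of $h$ in the common kernel is $1/Q$ times that of $k$, and so has norm at most $(2N+5)/Q$.

Every contribution to $h$ carries the factor $1/Q$, except $u(k)e$ and the terms $-\phi_j'(u)u(k)e_j/R$. Since $N\le R$, there is a constant $C_0$, depending only on $p$, such that

$$\|h\|\le1+\frac{(N+1)\Phi}R+\frac{R^{C_0}}Q .$$

Take $Q=R^{C_0+1}$. Each of the last two terms is then at most $(1-\theta)/2$. Hence $\|P'(y)^{-1}\|\le2-\theta$, which is (ii) for $T$. Differentiating twice, and using $\Phi\le R$, gives $\|T''\|\le R^{C'}$.

Lastly, let $y$ be a solution in $S$. By (4.4) and Lemma 4.1(b), $u=\theta^2$ and each $s_j$ is 0 or 1. The sum in (4.4) is then the number of indices $j$ with $s_{j-1}=0$ and $s_j=1$. It equals $-v$, and $|v|<1$, so there is no such index. Since $s_0=0$, all the $s_j$ vanish. In particular

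$$a_{N+1}(y)=-\phi_N(\theta^2)/R=-1/R,$$

whereas $a_{N+1}(y^*)=0$. The lemma is proved.

We can now deduce the lower bound in (4.1). Suppose that a method with $N\ge1$ evaluations succeeds. By Lemma 4.3, either $\kappa<R^{C'}$ or $1/\varepsilon\le R$. Since $\log(N+1)\le\Lambda+(N+1)/\Lambda$, it follows that

$$L\le C_1(\Lambda+N/\Lambda)$$

for a constant $C_1$ depending only on $p$. The same method succeeds on the smaller class belonging to any $\theta_1$ in $[1/2,\theta]$. We may therefore replace $\Lambda$ by any $\Lambda_1$ in $[\log2,\Lambda]$. For large $L$ the value $\Lambda_1=\min(\Lambda,L/(2C_1))$ is admissible, and it gives

$$N\ge\frac{L\Lambda_1}{2C_1}\ge cL\min(L,\Lambda). \tag{4.5}$$

The remaining term comes from a simpler operator. Write $y^{(N+1)}=y^*$. Fix a pair $(e_1,a_1)$, and when $y^{(j)}$ is named choose a pair $(e_{j+1},a_{j+1})$ with $a_{j+1}$ vanishing at $y^{(1)},\cdots,y^{(j)}$. Put

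$$T(y)=2\Big(y-\frac{e_1}4-\sum_{j=1}^{N+1}c_j\,a_j(y)^{p+1}e_{j+1}\Big),\qquad c_j=\frac{2^{-j-1}}{p+1}.$$

The terms of index greater than $j$ are flat at $y^{(j)}$, so each evaluation can be answered from the pairs already chosen. The derivative of the sum has norm at most $1/2$ on $S$. Hence (i)–(iv) hold with $\theta=1/2$ and $\kappa=p$.

At a solution, $a_1=1/4$ and $a_{j+1}=c_ja_j^{p+1}$, so that $a_{N+2}\ge\exp(-C^{N+1})$. But $a_{N+2}(y^*)=0$. Success therefore requires $\log\log(1/\varepsilon)\le CN$. Together with (4.5), this proves (4.1).

For real $Y$ it suffices to take $\theta=1/2$. Lemma 4.1 holds over the reals. The proof of Lemma 4.3 uses only properties (a)–(d) of the functions $\phi_j$, and it yields an infinitely differentiable $T$ when the $\phi_j$ are infinitely differentiable.

To obtain such functions, divide $(0,1/4)$ into $N+1$ equal open intervals, and let $I_j$ be the leftmost one containing none of $u_1,\cdots,u_j$. Let $\phi_j$ be a fixed smooth step function, translated and scaled so as to equal 0 to the left of $I_j$ and 1 to the right. The interval $I_j$ never moves to the left as $j$ increases. Thus (a)–(c) hold, and (d) holds with $\Phi=C(N+1)^2$. Lemma 4.3 now applies with $R=C(N+1)^3$. A successful method must consequently have $\min(\kappa,1/\varepsilon)\le(CN)^C$, which is (4.2).
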